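# The Optimal Tolerance in Optimality Conditions for Approximate Directional Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error with which approximate directional Pareto minima of closed-graph set-valued maps between Asplund spaces satisfy a Fermat rule in terms of the Fréchet coderivative. For a given Aubin constant, a perturbation vector interior to the ordering cone and an arbitrary closed set of directions, we determine the infimum of the errors that can be guaranteed at some point of the graph, and we estimate the distance to such a point. This infimum is the value of a problem over paths. Straight paths suffice for all data exactly when the decision space is a Hilbert space, and there we obtain a closed formula. We also characterize the data for which the Aubin property can be dropped. In finite dimensions this is possible exactly when the directions generate a convex cone.

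2020 *Mathematics Subject Classification.* 49J53, 90C29, 90C46, 46C15.

*Key words and phrases.* directional minimality, approximate minima, coderivative, penalization, sharp constants.

## 1. Introduction

The subject of this paper is the accuracy of dual optimality conditions at approximate solutions of vector problems in which only some directions of movement are tested. Directional Pareto minima were introduced in [3]. Conditions for approximate solutions without prescribed directions can be found in [6, 14] and, for variable domination structures, in [7].

The closest earlier result is due to Chelmuş [2, Theorem 3.4], who joined the two themes using the directional openness theorem of [8]. In the notation fixed below, he takes finite dimensional spaces, $u\in\operatorname{int}Q$, parameters $\delta\in(0,1)$ and $\varepsilon$ subject to conditions that imply $\varepsilon>\sqrt\delta-\delta$, and a closed-graph map $F$ with the Aubin property. For an $(\varepsilon,\delta,u)$-minimum $(\bar x,\bar y)$ he asserts the existence of $(x,y)\in\operatorname{Gr}F\cap[D(\bar x,d_\delta)\times D(\bar y,d_\delta)]$, of $y^*\in Q^+$ with $\langle y^*,u\rangle=1$, and of $z^*,x^*$ such that

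$$
(1.1)\qquad \|z^*\|\le 2d_\delta,\quad x^*\in D^*F(x,y)(y^*+z^*),\quad -\langle x^*,w\rangle\le d_\delta\|y^*+z^*\|\quad\forall w\in L,
$$

where $d_\delta=(1-\sqrt\delta)^{-2}-1$. Minimality is understood with respect to the set of directions $L$, as in the proof given there. This statement needs an assumption on $L$, since it fails for a linear map and two directions (Example 3.8).

We improve this theorem in two ways. First, we find the correct tolerance for every closed $L$ in Asplund spaces. Let $u\in\operatorname{int}Q$, let $\kappa$ be the Aubin constant, and put $\ell=\kappa/d(u,Y\setminus Q)$. We define a number $\tau$ such that, if $(x,y)$ may be any point of the graph, every tolerance above $\tau$ can be guaranteed and none below it can (Theorem 3.4). Requiring $\|x-\bar x\|<R$, where $R\ge\varepsilon$, adds at most $(\delta+\ell\varepsilon)/R$. If $X$ is a Hilbert space and $a=\delta/\varepsilon<\ell$, then

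$$
\tau=\sup_{v\in\operatorname{conv}L}\Big(a\sup_{w\in L}(v\mid w)+\sqrt{\ell^2-a^2}\;d(v,\operatorname{cone}L)\Big).
$$

Second, we list all triples $(L,Q,u)$ for which the Fréchet coderivative rule holds for every closed-graph map (Theorem 3.5). In finite dimensions and for convex $\operatorname{cone}L$, this gives (1.1) without the Aubin property and without $u\in\operatorname{int}Q$, with the smaller Fréchet coderivative and with every constant more than halved (Corollary 3.6).

Our main tool is the multidirectional mean value inequality of Clarke and Ledyaev [4] (see also [1, 9]). For convex $\operatorname{cone}L$ the existence statements follow rather directly from it, and the quotient $\delta/\varepsilon$ is the one familiar from Ekeland's principle. The main new points are the exact tolerance for nonconvex cones, its evaluation, and the necessity part of Theorem 3.5.

Section 2 contains a penalization estimate and the study of $\tau$. Section 3 contains the optimality conditions and two examples. Section 4 records what is left open.

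In the whole paper $X$ and $Y$ are real Asplund spaces, and $X\times Y$ carries the sum norm. Open and closed balls are written $B(x,r)$ and $D(x,r)$. The closed unit ball and the unit sphere are $D_X$ and $S_X$. We write $d(x,A)$ for the distance to a set, with $d(x,\emptyset)=\infty$, and $\operatorname{dist}(A,A')=\inf_{x\in A}d(x,A')$. The space $Y$ is ordered by a closed convex cone $Q$, with positive dual cone $Q^+$. We put $S_Q=Q\cap S_Y$ and fix $u\in S_Q$ with $u\notin -Q$. The set $L\subset S_X$ is nonempty and closed, and

$$
C:=\operatorname{cone}L=[0,\infty)L,\qquad C_\varepsilon:=C\cap B(0,\varepsilon),\qquad W:=\operatorname{conv}(L\cup\{0\}).
$$

The cone $C$ is closed. If it is convex, then $W=C\cap D_X$.

## 2. Approximate minima and penalization along paths

We consider the problem of minimizing a set-valued map $F\colon X\rightrightarrows Y$ over $X$, with the solution concept of [2, Definition 2.1(i)].

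**Definition 2.1.** Let $\varepsilon,\delta\in(0,\infty)$. A point $(\bar x,\bar y)\in\operatorname{Gr}F$ is an *$(\varepsilon,\delta,u)$-minimum* of $F$ with respect to $L$ if

$$
(F(\bar x+C_\varepsilon)+\delta u-\bar y)\cap -Q=\emptyset .
$$

This property persists when $\varepsilon$ is decreased. We say that $F$ has the *Aubin property with constant $\kappa>0$ on $U\times V$* if

$$
d(y,F(x'))\le\kappa\|x-x'\|\qquad\text{for all }x,x'\in U,\ y\in F(x)\cap V .
$$

When $u\in\operatorname{int}Q$, we put $\rho:=d(u,Y\setminus Q)$. Then $u+\rho D_Y\subset Q$, so

$$
(2.1)\qquad y\in\rho^{-1}\|y\|u-Q\qquad\text{for all }y\in Y .
$$

The next lemma is a form of Clarke's penalization (compare [13] and [2, Theorem 2.4]).

**Lemma 2.2.** *Let $u\in\operatorname{int}Q$ and let $(0,0)$ be an $(\varepsilon,\delta,u)$-minimum of $F$. Suppose that $F$ has the Aubin property with constant $\kappa$ on $O=B(0,R)\times V$, where $R\ge\varepsilon$, and put $\ell=\kappa/\rho$. If $(x,y)\in\operatorname{Gr}F\cap O$, $\lambda\in\mathbb R$ and $y\in-\lambda u-Q$, then $\lambda\le\delta+\ell\,d(x,C_\varepsilon)$.*

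*Proof.* Otherwise there is $x'\in C_\varepsilon$ with $\kappa\|x-x'\|<\rho(\lambda-\delta)$, and hence $y'\in F(x')$ with $\|y'-y\|<\rho(\lambda-\delta)$. By (2.1), $y'\in y+(\lambda-\delta)u-Q\subset-\delta u-Q$, against Definition 2.1. □

Lemma 2.2 limits the rate at which $F$ can decrease along a path. We now define the largest rate it allows.

**Definition 2.3.** For a nonempty bounded convex set $K$, a *$K$-path* is a map $\gamma$ on $[0,\infty)$ with $\gamma(0)=0$ and $\gamma(t)-\gamma(s)\in(t-s)K$ for $0\le s<t$. For $R\in(0,\infty]$, a time $t>0$ is *$R$-admissible* for $\gamma$ if $\|\gamma(s)\|\le R$ on $[0,t]$. Given $\varepsilon,\delta,\ell>0$, put

$$
J_\gamma(t):=\frac{\delta+\ell\,d(\gamma(t),C_\varepsilon)}{t},\qquad
\tau_R:=\sup_{\gamma}\ \inf\{J_\gamma(t)\mid t\text{ is }R\text{-admissible for }\gamma\},
$$

where $\gamma$ runs over all $W$-paths. We write $\tau:=\tau_\infty$.

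For a $W$-path, every $t\in(0,R]$ is $R$-admissible. To describe straight paths we use

$$
a:=\frac\delta\varepsilon,\qquad g(v):=\inf_{z\in C}\big(a\|z\|+\ell\|v-z\|\big),\qquad \tau_{\rm lin}:=\sup_{v\in\operatorname{conv}L}g(v).
$$

**Lemma 2.4.** *Let $R\in(0,\infty)$. Then:*

(i) $\tau_{\lambda R}\le\lambda^{-1}\tau_R$ *for every* $\lambda\in(0,1)$;

(ii) $\tau\le\tau_R\le\tau+(\delta+\ell\varepsilon)/R$;

(iii) $\min\{a,\ell\}\le\tau_{\rm lin}\le\tau\le\ell$, *and*

$$
\ell\sup_{v\in W}d(v,C)\le\tau\le\tau_\varepsilon\le a+\ell\sup_{v\in W}d(v,C\cap D_X).
$$

*In particular, $\tau=\tau_\varepsilon=a$ if $C$ is convex and $a\le\ell$.*

*Proof.* (i) Given a $W$-path $\gamma$, consider the $W$-path $\tilde\gamma(t)=\lambda^{-1}\gamma(\lambda t)$. If $t$ is $R$-admissible for $\tilde\gamma$, then $\lambda t$ is $\lambda R$-admissible for $\gamma$. Since $\lambda C_\varepsilon\subset C_\varepsilon$, we have $J_\gamma(\lambda t)\le\lambda^{-1}J_{\tilde\gamma}(t)$.

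(ii) The first inequality is clear. Let $\alpha<\tau_R$ and take $\gamma$ with $J_\gamma\ge\alpha$ on $(0,R]$. Then $v=\gamma(R)/R$ lies in $W$, and $\ell\|v\|\ge\alpha-\delta/R$. Redefine $\gamma(t)=tv$ for $t\ge R$. This is again a $W$-path, and for $t\ge R$,

$$
J_\gamma(t)\ge\ell\|v\|-\ell\varepsilon/t\ge\alpha-(\delta+\ell\varepsilon)/R .
$$

(iii) If $\gamma(t)=tv$ with $v\in W$, then $J_\gamma(t)=\delta/t+\ell\,d(v,t^{-1}C_\varepsilon)\ge g(v)$, because $a\|z\|\le\delta/t$ on $t^{-1}C_\varepsilon$. Moreover, $g\ge\ell\,d(\cdot,C)$, and $g\ge\min\{a,\ell\}$ on $L$. This gives the lower bounds. For the upper bounds, take any $W$-path and let $t\to\infty$ or $t=\varepsilon$, respectively. □

Thus $\tau=\tau_{\rm lin}=\ell$ when $a\ge\ell$. In a Hilbert space the remaining case can also be solved.

**Theorem 2.5.** *Let $X$ be a Hilbert space and $a<\ell$. Put $b=\sqrt{\ell^2-a^2}$ and $\sigma(v)=\sup_{w\in L}(v\mid w)$. Then*

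$$
(2.2)\qquad \tau=\tau_{\rm lin}=\sup_{v\in\operatorname{conv}L}\big(a\,\sigma(v)+b\,d(v,C)\big)\le\frac{a+\ell}{2}.
$$

*Let $\phi=\arcsin(a/\ell)$. If, in addition, $d(v,C)\le\|v\|\sin\Theta$ on $\operatorname{conv}L$ for some $\Theta\in[0,\pi/2-\phi)$, then $\tau_R=\tau$ for $R=\varepsilon\cos\phi/\cos(\Theta+\phi)$.*

*Proof.* For $v\in\operatorname{conv}L$ we have $\|v\|^2\le\sigma(v)$. Hence $\sigma\ge0$ on $\operatorname{conv}C$. For $x\in\operatorname{conv}C$ and $s\ge0$,

$$
d(x,sL)^2=\|x\|^2-2s\sigma(x)+s^2=(s-\sigma(x))^2+d(x,C)^2 .
$$

We may therefore write $\sigma(x)=\|x\|\cos\theta$ and $d(x,C)=\|x\|\sin\theta$ with $\theta\in[0,\pi/2]$. On $\operatorname{conv}L$ we have $\|x\|\le\cos\theta$.

By the Cauchy–Schwarz inequality, the convex function $s\mapsto as+\ell\sqrt{(s-\sigma(x))^2+d(x,C)^2}$ has minimum $a\sigma(x)+b\,d(x,C)$ on $\mathbb R$, attained at $\sigma(x)-ab^{-1}d(x,C)$. Its minimum on $[0,\infty)$ is $g(x)$, and it is attained at

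$$
\zeta(x):=\max\{0,\sigma(x)-ab^{-1}d(x,C)\}=\|x\|\,\frac{\max\{0,\cos(\theta+\phi)\}}{\cos\phi}.
$$

So $g\ge a\sigma+b\,d(\cdot,C)$, with equality where $\zeta>0$. If $v\in\operatorname{conv}L\setminus\{0\}$ and $\zeta(v)=0$, then $g(v)=\ell\|v\|\le\ell\cos\theta\le\ell\sin\phi=a$. Both functions equal $a$ on $L$, so their suprema over $\operatorname{conv}L$ agree. On that set,

$$
a\sigma(v)+b\,d(v,C)=\ell\|v\|\sin(\theta+\phi)\le\ell\cos\theta\sin(\theta+\phi)\le\tfrac12\ell(1+\sin\phi).
$$

It remains to prove $\tau\le\tau_{\rm lin}$. Let $\gamma$ be a $W$-path. Positive homogeneity gives $g(\gamma(t))\le t\tau_{\rm lin}$. Whenever $\zeta(\gamma(t))\le\varepsilon$, the set $\zeta(\gamma(t))L$ lies in $\operatorname{cl}C_\varepsilon$, and therefore

$$
tJ_\gamma(t)\le\delta-a\zeta(\gamma(t))+g(\gamma(t))\le a\big(\varepsilon-\zeta(\gamma(t))\big)+t\tau_{\rm lin}.
$$

The function $\zeta\circ\gamma$ is continuous and starts at $0$. If it reaches $\varepsilon$, then $J_\gamma\le\tau_{\rm lin}$ at the first such time. If it does not, we let $t\to\infty$. This proves (2.2).

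Under the additional assumption, $x\in\operatorname{conv}C$ and $\zeta(x)\le\varepsilon$ imply $\|x\|\le R$. All the times just used are then $R$-admissible. □

For every other norm, curved paths are needed. The proof leads to an equal tangent segments property, which Wu [12] showed to characterize Euclidean planes. We include a direct argument for the version that arises here.

**Theorem 2.6.** *The equality $\tau=\tau_{\rm lin}$ holds for all $L,\varepsilon,\delta,\ell$ if and only if the norm of $X$ comes from an inner product.*

*Proof.* Sufficiency follows from Lemma 2.4(iii) and Theorem 2.5. For necessity, recall that a norm comes from an inner product if it satisfies the parallelogram law [10]. Since $\tau$ and $\tau_{\rm lin}$ depend only on the span of $L$, we may assume $\dim X=2$.

*Step 1.* Let $L=\{w_1,w_2\}$ be linearly independent. Put $I=[w_1,w_2]$, $e=w_2-w_1$ and $\mu=\max_I d(\cdot,C)>0$. Take $\varepsilon=\ell=1$ and $\delta=a\in(0,\mu)$. Define

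$$
G_i(v,s):=as+d(v,[0,s]w_i),\qquad g_i(v):=\min_{s\ge0}G_i(v,s)\qquad(i=1,2).
$$

These functions are convex and continuous, $g=\min\{g_1,g_2\}$, and $g_i(w_i)\le a$. Let $v$ maximize $g$ on $I$. Since $g(v)\ge\mu>a$, the point $v$ is not an endpoint of $I$, and convexity gives

$$
(2.3)\qquad g_1(v+\eta e)>g_1(v),\qquad g_2(v-\eta e)>g_2(v)\qquad\text{for all }\eta>0 .
$$

Maximality now forces $g_1(v)=g_2(v)=\tau_{\rm lin}$.

Let $Z_i$ be the compact interval of minimizers of $G_i(v,\cdot)$, and suppose that $Z_1\cap Z_2=\emptyset$. Choose a $C^1$ function $\psi\colon[0,\infty)\to[-1,1]$ whose derivative has compact support in $(0,\infty)$, with $\psi=1$ on a relatively open set $N_1\supset Z_1$ and $\psi=-1$ on a relatively open set $N_2\supset Z_2$. For small $\eta>0$, the map $\gamma(t)=t(v+\eta\psi(1/t)e)$ has its derivative in $I$, so it is a $W$-path. Moreover,

$$
J_\gamma(1/s)=\min_{i}G_i(v+\eta\psi(s)e,s).
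$$

On $N_i$, the $i$th term is bounded below by a constant larger than $\tau_{\rm lin}$, by (2.3). Outside $N_i$ it is at least $\min_{s\notin N_i}G_i(v,s)-2\eta$, which exceeds $\tau_{\rm lin}$ for small $\eta$. Thus $\tau>\tau_{\rm lin}$, a contradiction.

So there is $\zeta\in Z_1\cap Z_2$. The distance from $v$ to $[0,\zeta]w_i$ is attained at $\zeta w_i$, since otherwise a smaller $s$ would decrease $G_i(v,s)$. Hence, for $i=1,2$ and all $s\ge0$,

$$
a\zeta+\|v-\zeta w_i\|=\tau_{\rm lin}\le as+\|v-sw_i\| .
$$

Here $\mu\le\tau_{\rm lin}\le1$, so $\zeta\le2$. Letting $a\downarrow0$ along a suitable sequence, we obtain $v\in I$, $\zeta\ge0$ and $r>0$ with

$$
(2.4)\qquad \|v-\zeta w_1\|=\|v-\zeta w_2\|=d(v,C)=r .
$$

*Step 2.* Let $[\cdot,\cdot]$ be a determinant form on $X$. Call $w\in S_X$ regular if $[\cdot,w]$ has a unique maximizer $p(w)$ on $D_X$. In that case $p(-w)=-p(w)$. All but countably many $w$ are regular, because $S_X$ contains at most countably many maximal nondegenerate segments.

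Let $w_1,w_2$ be regular with $[w_1,w_2]>0$. The cone $C$ is the boundary of the angle $\{x\mid[x,w_1]\le0\le[x,w_2]\}$. By (2.4), the ball $D(v,r)$ lies in this angle and touches its sides at $\zeta w_1$ and $\zeta w_2$. Thus $\zeta w_1=v+rp(w_1)$ and $\zeta w_2=v-rp(w_2)$, whence

$$
[p(w_1)+p(w_2),\,w_1-w_2]=0 .
$$

By symmetry this identity holds for all regular pairs, the case $w_2=\pm w_1$ being trivial. Replace $w_2$ by $-w_2$, then add and subtract the two identities. We get

$$
[p(w_1),w_1]=[p(w_2),w_2]=:c>0,\qquad [p(w_1),w_2]=[p(w_2),w_1].
$$

Fix a regular basis $e_1,e_2$. For every regular $w=s_1e_1+s_2e_2$,

$$
c=\sum_i s_i[p(w),e_i]=\sum_i s_i[p(e_i),w]=\sum_{i,j}s_is_j[p(e_i),e_j].
$$

By density, $c\|\cdot\|^2$ is a quadratic form. □

## 3. Optimality conditions with optimal tolerance

We use the constructions of [11]. The Fréchet normal cone $\widehat N(\Omega,\omega)$ to a set $\Omega$ at $\omega\in\Omega$ consists of the functionals $p$ with $\langle p,\omega'-\omega\rangle\le o(\|\omega'-\omega\|)$ as $\omega'\to\omega$ in $\Omega$. The Fréchet coderivative is

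$$
\widehat D^*F(x,y)(y^*)=\{x^*\mid(x^*,-y^*)\in\widehat N(\operatorname{Gr}F,(x,y))\}.
$$

It is contained in the normal coderivative $D^*F(x,y)(y^*)$ used in (1.1).

Besides Ekeland's principle, we need the following case of the fuzzy sum rule [11, Theorem 2.33]. Suppose that $\omega_1$ minimizes a convex Lipschitz function $f$ over a closed subset $\Omega$ of an Asplund space $E$. Then for each $\lambda>0$ there are $\omega\in\Omega\cap B(\omega_1,\lambda)$ and $e\in B(\omega_1,\lambda)$ with $0\in\widehat N(\Omega,\omega)+\partial f(e)+\lambda D_{E^*}$.

A *multiplier* of $F$ at $(x,y)\in\operatorname{Gr}F$ is a pair $(x^*,y^*)$ with $x^*\in\widehat D^*F(x,y)(y^*)$ and $\langle y^*,u\rangle=1$. Its two errors are

$$
\Delta_L(x^*):=\sup_{w\in L\cup\{0\}}\big(-\langle x^*,w\rangle\big)\qquad\text{and}\qquad d(y^*,Q^+).
$$

A *tolerance* is an upper bound for the first error. The second error corresponds to $z^*$ in (1.1).

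The first lemma is essentially the Clarke–Ledyaev inequality for an indicator function (see [1, 4] and [9, Theorem 1.3]). We prove it for completeness.

**Lemma 3.1.** *Let $\Omega$ be a closed subset of an Asplund space and $\omega_0\in\Omega$. Let $K$ be a nonempty bounded convex set with $\operatorname{dist}(\omega_0+K,\Omega)>0$. Then there is $\theta\in(0,1)$ such that, for every $\eta>0$, some $\omega\in\Omega$ and $p\in\widehat N(\Omega,\omega)$ satisfy*

$$
d(\omega,\omega_0+[0,\theta]K)<\eta,\qquad\inf_Kp>0 .
$$

*Proof.* Assume $\omega_0=0$. Put $m=\operatorname{dist}(K,\Omega)$, $M=\sup_{k\in K}\|k\|\ge m$ and $\theta=1-m/(2M)$. Choose $N,\lambda>0$ with $4/N<\min\{\eta,m/2\}$ and $\lambda<\min\{1/N,1/(2M)\}$. The function

$$
f(e):=\inf\{N\|e-tk\|-t\mid t\in[0,1],\ k\in K\}
$$

is convex, $N$-Lipschitz and bounded below, and $f(0)\le0$. Ekeland's principle gives $\omega_1\in\Omega$ with $f(\omega_1)\le0$ that minimizes $f+\lambda\|\cdot-\omega_1\|$ on $\Omega$. The sum rule gives $\omega\in\Omega$ and $e$, both in $B(\omega_1,\lambda)$, together with $p\in\widehat N(\Omega,\omega)$ and $q\in\partial f(e)$ such that $\|p+q\|\le2\lambda$.

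We have $f(e)<1$. Every pair $(t,k)\in[0,1]\times K$ with $N\|e-tk\|-t<1$ satisfies $\|\omega-tk\|<4/N$. Hence $m\le\|\omega-k\|<m/2+(1-t)M$, that is, $t<\theta$. This proves the distance estimate.

For such pairs and any $k'\in K$, we have $tk+(1-\theta)k'\in(t+1-\theta)K$. Taking the infimum gives $f(e+(1-\theta)k')\le f(e)-(1-\theta)$. Thus $\langle q,k'\rangle\le-1$, and $\langle p,k'\rangle\ge1-2\lambda M>0$. □

**Lemma 3.2.** *Let $r,c,s>0$, $K=rW\times(-cu-s(Q\cap D_Y))$ and $(x,y)\in\operatorname{Gr}F$. If $\inf_Kp>0$ for some $p\in\widehat N(\operatorname{Gr}F,(x,y))$, then $F$ has a multiplier at $(x,y)$ with $r\Delta_L(x^*)+s\,d(y^*,Q^+)<c$.*

*Proof.* We recall that

$$
(3.1)\qquad\sup_{q\in Q\cap D_Y}\big(-\langle y^*,q\rangle\big)=d(y^*,Q^+).
$$

The inequality $\le$ is immediate. If $m$ is the left-hand side, then $0$ minimizes $y^*+m\|\cdot\|$ on $Q$, so $y^*\in Q^++mD_{Y^*}$ by the convex sum rule. Now write $p=(x^*,-y^*)$. Then

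$$
0<\inf_Kp=c\langle y^*,u\rangle-r\Delta_L(x^*)-s\,d(y^*,Q^+).
$$

In particular $\langle y^*,u\rangle>0$, and we divide $p$ by this number. □

The next statement takes the place of the openness theorem used in [2]. It is a variant of approximate weak invariance, studied in Hilbert spaces in [5].

**Lemma 3.3.** *Let $\Omega\ni0$ be a closed subset of an Asplund space, $K$ a nonempty bounded convex set and $O$ an open set. Suppose that $\inf_Kp\le0$ for all $\omega\in\Omega\cap O$ and $p\in\widehat N(\Omega,\omega)$. Then for every $\eta>0$ there is a $K$-path $\Gamma$ such that $d(\Gamma(t),\Omega)<\eta$ whenever $\Gamma([0,t])+B(0,\eta)\subset O$.*

*Proof.* Take $h>0$ with $hK\subset B(0,\eta/4)$. Starting from $e_0=0$, we choose $e_{j+1}\in e_j+hK$ as follows.

Suppose that $B(e_j,\eta)\subset O$ and that there is $\omega_j\in\Omega\cap B(e_j,\eta/2)$. The $\eta/4$-neighborhood of $\omega_j+[0,1]hK$ lies in $O$, so Lemma 3.1 forces $\operatorname{dist}(\omega_j+hK,\Omega)=0$. We can therefore choose $e_{j+1}$ with $d(e_{j+1},\Omega)<\eta/2$. In all other cases we choose $e_{j+1}\in e_j+hK$ arbitrarily.

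Let $\Gamma$ be piecewise affine with $\Gamma(jh)=e_j$. If $\Gamma([0,t])+B(0,\eta)\subset O$ and $jh\le t<(j+1)h$, then $d(e_j,\Omega)<\eta/2$ by induction, and $\|\Gamma(t)-e_j\|<\eta/4$. □

We can now prove the main result. Put

$$
m_R:=\sup\{d(x,C_\varepsilon)\mid x\in\operatorname{conv}C,\ \|x\|\le R\}.
$$

Then $m_R\le R$, and $m_\varepsilon=0$ when $C$ is convex.

**Theorem 3.4.** *Let $u\in\operatorname{int}Q$ and $\varepsilon,\delta,\kappa>0$. Define $\tau_R$ and $\tau$ with $\ell=\kappa/\rho$.*

(i) *Let $R\in[\varepsilon,\infty)$, $\alpha>\tau_R$, $\beta>0$ and $R'>(1+\beta^{-1})(\delta+\ell m_R)$. Let $(\bar x,\bar y)$ be an $(\varepsilon,\delta,u)$-minimum, with respect to $L$, of a closed-graph map $F$ that has the Aubin property with constant $\kappa$ on $O=B(\bar x,R)\times B(\bar y,R')$. Then $F$ has a multiplier at a point of $O$ with*

$$
(3.2)\qquad\frac{\Delta_L(x^*)}{\alpha}+\frac{d(y^*,Q^+)}{\beta}<1 .
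$$

(ii) *Let $0<\alpha<\tau$. There is a closed-graph map $F$ with the Aubin property with constant $\kappa$ on $X\times Y$ such that $(0,0)$ is an $(\varepsilon,\delta,u)$-minimum with respect to $L$, and every multiplier at every point of $\operatorname{Gr}F$ satisfies $\Delta_L(x^*)\ge\alpha$.*

*Consequently, $\tau$ is the infimum of the tolerances that can be guaranteed, at some point of the graph, for all closed-graph maps having an $(\varepsilon,\delta,u)$-minimum and the Aubin property with constant $\kappa$ on $X\times Y$.*

*Proof.* (i) Assume $(\bar x,\bar y)=(0,0)$. By Lemma 2.4(i), there is $R_0<R$ with $\tau_{R_0}<\alpha$. Choose $\alpha_0\in(\tau_{R_0},\alpha)$ so close to $\alpha$ that

$$
R_1:=\alpha\alpha_0^{-1}(1+\beta^{-1})(\delta+\ell m_R)<R' .
$$

Then choose $\eta>0$ with

$$
(3.3)\qquad\eta<\min\{R-R_0,\,R'-R_1\},\qquad(\ell+\rho^{-1})\eta<(\alpha-\alpha_0)\alpha_0^{-1}\delta .
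$$

Suppose that no multiplier at a point of $O$ satisfies (3.2). By Lemma 3.2, the hypothesis of Lemma 3.3 holds for $\Omega=\operatorname{Gr}F$ and

$$
K=W\times\big(-\alpha u-\alpha\beta^{-1}(Q\cap D_Y)\big).
$$

Let $\Gamma=(\gamma,\xi)$ be the resulting path. Then $\gamma$ is a $W$-path, and for all $s\ge0$,

$$
\xi(s)\in-\alpha su-Q,\qquad\|\xi(s)\|\le(1+\beta^{-1})\alpha s .
$$

Since $\alpha_0>\tau_{R_0}$, we have $J_\gamma<\alpha_0$ at some $R_0$-admissible time. The function $J_\gamma$ is continuous and tends to $\infty$ at $0$. Hence some $R_0$-admissible $t$ satisfies

$$
\alpha_0t=\delta+\ell\,d(\gamma(t),C_\varepsilon)\in[\delta,\ \delta+\ell m_R].
$$

On $[0,t]$ we have $\|\gamma\|\le R_0$ and $\|\xi\|\le R_1$, so $\Gamma([0,t])+B(0,\eta)\subset O$. Thus there is $(x,y)\in\operatorname{Gr}F\cap O$ at distance less than $\eta$ from $\Gamma(t)$. By (2.1), $y\in-(\alpha t-\eta/\rho)u-Q$. Lemma 2.2 gives

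$$
\alpha t-\eta/\rho\le\delta+\ell\,d(x,C_\varepsilon)\le\alpha_0t+\ell\eta .
$$

As $t\ge\delta/\alpha_0$, this contradicts (3.3).

(ii) Choose $\lambda\in(0,1)$ with $\alpha/\lambda<\tau$, and a $W$-path $\gamma$ with $J_\gamma\ge\alpha/\lambda$ on $(0,\infty)$. Define

$$
f(x):=\inf_{t\ge0}\big(\lambda\ell\|x-\gamma(t)\|-\alpha t\big).
$$

Then $f\ge-\lambda\delta$ on $C_\varepsilon$ and $f(0)\le0$. In particular, $f$ is finite and $\lambda\ell$-Lipschitz.

Take $y_0\notin Q$ with $\|u-y_0\|\le\rho/\lambda$. Separation gives $y_0^*\in Q^+$ with $\langle y_0^*,y_0\rangle<0$. Since $u\in\operatorname{int}Q$, we may assume $\langle y_0^*,u\rangle=1$. Then $1<\langle y_0^*,u-y_0\rangle$, so $\|y_0^*\|>\lambda/\rho$. Put

$$
F(x):=\{y\in Y\mid\langle y_0^*,y\rangle\ge f(x)\}.
$$

The graph of $F$ is closed and contains $(0,0)$. For $y\in F(x)$,

$$
d(y,F(x'))\le\lambda\ell\|x-x'\|/\|y_0^*\|\le\kappa\|x-x'\| .
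$$

If moreover $x\in C_\varepsilon$, then $\langle y_0^*,y+\delta u\rangle\ge(1-\lambda)\delta>0$. So $(0,0)$ is an $(\varepsilon,\delta,u)$-minimum.

Let $(x^*,y^*)$ be a multiplier at $(x,y)$. For $h>0$, choose $t$ realizing $f(x)$ up to $h^2$, and put $w_h=h^{-1}(\gamma(t+h)-\gamma(t))\in W$. Then $f(x+hw_h)\le f(x)-\alpha h+h^2$, so

$$
\big(x+hw_h,\ y-(\alpha h-h^2)u\big)\in\operatorname{Gr}F .
$$

The definition of a Fréchet normal gives $h\langle x^*,w_h\rangle+\alpha h-h^2\le o(h)$. Therefore $\Delta_L(x^*)\ge\alpha$.

The last assertion follows from (i), (ii) and Lemma 2.4(ii). □

We next determine when the Aubin property can be omitted. Here $u$ need not be an interior point of $Q$.

**Theorem 3.5.** *The following assertions are equivalent.*

(i) *For all $\varepsilon>r>0$, $\delta'>\delta>0$ and $s>0$, every closed-graph map $F$ with an $(\varepsilon,\delta,u)$-minimum $(\bar x,\bar y)$ with respect to $L$ has a multiplier at a point of $B(\bar x,r)\times B(\bar y,\delta'+s)$ such that*

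$$
(3.4)\qquad r\,\Delta_L(x^*)+s\,d(y^*,Q^+)<\delta' .
$$

(ii) *There is $M>0$ such that every closed-graph map $F$ with $0\in F(0)$ and $F(C)\cap-Q=\{0\}$ has a multiplier with $\Delta_L(x^*)+d(y^*,Q^+)<M$ at a point of norm less than $M$.*

(iii) *The cone $C$ is convex and at least one of the following holds:*

- (a) *$L$ and $S_Q$ are compact;*
- (b) *$L=S_X$ and $u\in\operatorname{int}Q$;*
- (c) *$L=S_X$, $\dim X<\infty$, and every bounded sequence $(q_n)\subset Q$ with $d(u+q_n,Y\setminus Q)\to0$ has a convergent subsequence.*

*If $C$ is convex and* (a) *holds, one may also take $\delta'=\delta$ in* (i).

*Proof.* We first reformulate (iii). Suppose that $C$ is convex, and put $P=C\times Q$, $\bar e=(0,u)$ and

$$
\pi(x,y):=d\big((x,y),(X\times Y)\setminus P\big)=\min\{d(x,X\setminus C),\,d(y,Y\setminus Q)\}.
$$

The function $\pi$ is positively homogeneous and does not decrease when an element of $P$ is added to its argument. Hence, for $e\in P$ and $\lambda>0$,

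$$
(3.5)\qquad\min\{1,\lambda\}\,\pi(e+\bar e)\le\pi(e+\lambda\bar e)\le\max\{1,\lambda\}\,\pi(e+\bar e).
$$

We claim that one of (a)–(c) holds if and only if

(K) every bounded sequence $(e_n)\subset P$ with $\pi(e_n+\bar e)\to0$ has a convergent subsequence.

Clearly (a) and (c) imply (K), and under (b) there are no such sequences. Conversely, assume (K). If $C=X$ and $u\in\operatorname{int}Q$, then (b) holds. If $C=X$ and $u\notin\operatorname{int}Q$, then sequences $(x_n,0)$ show that $\dim X<\infty$, and sequences $(0,q_n)$ give the rest of (c).

If $C\ne X$, then $0\in\operatorname{bd}C$, and (K) shows that bounded subsets of $Q$ and of $\operatorname{bd}C$ are relatively compact. Fix $x_0\notin C$. For $w\in L$, the segment $[x_0,w]$ meets $\operatorname{bd}C$ at a point $z=x_0+\lambda(w-x_0)$ with $d(x_0,C)/(1+\|x_0\|)\le\lambda\le1$. Thus $w=x_0+\lambda^{-1}(z-x_0)$ stays in a compact set, and (a) holds. The claim is proved.

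(iii) ⇒ (i). Assume $(\bar x,\bar y)=(0,0)$ and put $K=rW\times(-\delta'u-s(Q\cap D_Y))$. By Lemma 3.1 with a small $\eta$, and Lemma 3.2, it suffices to show that $\operatorname{dist}(K,\operatorname{Gr}F)>0$.

Otherwise there are $e_n=(c_n,q_n)\in P$ with $\|c_n\|\le r$ and $\|q_n\|\le s$, and $(x_n,y_n)\in\operatorname{Gr}F$, such that

$$
(x_n,y_n)-(c_n,-\delta'u-q_n)\to0 .
$$

For large $n$ we have $\|x_n\|<\varepsilon$, so minimality gives $(x_n,-y_n-\delta u)\notin P$. Hence $\pi(e_n+(\delta'-\delta)\bar e)\to0$. By (3.5) and (K), a subsequence of $(e_n)$ converges to some $(c,q)\in P$. Under (a) such a subsequence exists even if $\delta'=\delta$. Then $c\in C_\varepsilon$ and $-\delta'u-q\in F(c)$, which is impossible.

(i) ⇒ (ii). For $F$ as in (ii), the origin is an $(\varepsilon,\delta,u)$-minimum for all $\varepsilon,\delta>0$, because $u\notin-Q$. Take $r=s=\delta'=1$ and $M=3$.

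(ii) ⇒ (iii). We may assume $M\ge2$. If $C$ is not convex, take $v\in\operatorname{conv}L\setminus C$ and let $\operatorname{Gr}F=[0,\infty)(v,-Mu)$. Then $F(C)=\{0\}$, while every multiplier satisfies $-\langle x^*,v\rangle\ge M$. This contradicts (ii), so $C$ is convex.

Suppose that (K) fails. By rescaling and (3.5), there are $e_n\in P$ with $\|e_n\|\le1$ and no convergent subsequence, such that $k_n:=e_n+M\bar e$ satisfies $\pi(k_n)\to0$. Note that $k_n\in P$ and $\|k_n\|\ge1$. After discarding finitely many terms, choose $z_n\to0$ with $\|z_n\|<1$ and $z_n+(M+1)k_n\notin P$. The segments $I_n=z_n+[0,M+1]k_n$ then miss $P$. Put

$$
\Omega:=\{0\}\cup\bigcup_nI_n,\qquad\operatorname{Gr}F:=\{(x,-y)\mid(x,y)\in\Omega\}.
$$

If points $z_{n_j}+t_jk_{n_j}\in I_{n_j}$ converge and $n_j\to\infty$, then $t_j\to0$, since $(k_n)$ has no convergent subsequence. So $\Omega$ is closed. Also $\Omega\cap P=\{0\}$, which gives $F(C)\cap-Q=\{0\}$.

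By (ii), there are $\omega\in\Omega$ with $\|\omega\|<M$ and $p=(x^*,y^*)\in\widehat N(\Omega,\omega)$ such that $\langle y^*,u\rangle=1$ and $\Delta_L(x^*)+d(y^*,Q^+)<M$. By (3.1),

$$
\inf_n\langle p,k_n\rangle\ge M-\Delta_L(x^*)-d(y^*,Q^+)>0 .
$$

If $\omega\in I_n$, then $\omega$ is not the endpoint $z_n+(M+1)k_n$, whose norm exceeds $M$. Hence $\langle p,k_n\rangle\le0$. If $\omega=0$, the points $z_n+\|z_n\|^{1/2}k_n\in\Omega$ give $\limsup_n\langle p,k_n\rangle\le0$. Both cases are contradictory. □

In finite dimensions condition (a) is automatic, and we obtain the following strengthening of (1.1).

**Corollary 3.6.** *Let $X,Y$ be finite dimensional, $C$ convex, $\delta\in(0,1)$ and $\varepsilon>\sqrt\delta-\delta$. Put $c_\delta=\sqrt\delta/(1-\sqrt\delta)$, so that $d_\delta=2c_\delta+c_\delta^2$. Let $(\bar x,\bar y)$ be an $(\varepsilon,\delta,u)$-minimum of a closed-graph map $F$ with respect to $L$. Then there are $(x,y)\in\operatorname{Gr}F\cap[B(\bar x,c_\delta)\times B(\bar y,c_\delta)]$, $y^*\in Q^+$ with $\langle y^*,u\rangle=1$, and $z^*,x^*$ such that*

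$$
\|z^*\|<c_\delta,\quad x^*\in\widehat D^*F(x,y)(y^*+z^*),\quad-\langle x^*,w\rangle<c_\delta\|y^*+z^*\|\quad\forall w\in L .
$$

*Proof.* Apply Theorem 3.5 with $\delta'=\delta$, $s=\sqrt\delta$ and $r=s-s^2$. Both $r$ and $\delta+s$ are less than $c_\delta=\delta/r$. We obtain a multiplier $(x_1^*,q^*+e^*)$ with $\Delta_L(x_1^*)<c_\delta$, $q^*\in Q^+$ and $\|e^*\|<s$. Then $\lambda:=\langle q^*,u\rangle>1-s$. Put $(x^*,y^*,z^*)=\lambda^{-1}(x_1^*,q^*,e^*)$, and note that $\|y^*+z^*\|\ge\langle y^*+z^*,u\rangle=\lambda^{-1}$. □

**Remark 3.7.** The right-hand side of (3.4) cannot be replaced by any $c\in(0,\delta)$. Take $w\in L$ and $\operatorname{Gr}F=[0,1](rw,-cu)$. The origin is an $(\varepsilon,\delta,u)$-minimum for every $\varepsilon$, and each multiplier at a point with $\|x\|<r$ satisfies $r\Delta_L(x^*)\ge c$.

**Example 3.8.** Let $X=Y=\mathbb R^2$ be Euclidean, $Q=\mathbb R^2_+$, $u=2^{-1/2}(1,1)$ and $L=\{(1,0),(0,1)\}$. Consider

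$$
F(x_1,x_2)=\{(x_1-2x_2,\ x_2-2x_1)\}.
$$

Every point of $F(C)$ has a nonnegative coordinate, so the origin is an $(\varepsilon,\delta,u)$-minimum for all $\varepsilon,\delta>0$. If (1.1) held, then $\|y^*\|\le\sqrt2$, and adding the inequalities for the two directions would give

$$
\sqrt2(1-2d_\delta)\le\sqrt2\,\langle y^*+z^*,u\rangle=-x_1^*-x_2^*\le2d_\delta(\sqrt2+2d_\delta).
$$

This is false for small $\delta$. More generally, Lemma 2.4(iii) shows that for every nonconvex $C$ and fixed $\ell$, the optimal tolerance stays bounded away from zero as $\delta\to0$.

**Example 3.9.** Let $X=\mathbb R^n$ be Euclidean, $n\ge2$, and $L=\{\pm e_1,\dots,\pm e_n\}$, so that minimality is tested one coordinate at a time. Let $a<\ell$. For $v\in\operatorname{conv}L$ and $m=\sigma(v)=\|v\|_\infty$, we have $d(v,C)\le1-m$ and $d(v,C)^2\le m(1-m)\le1/4$. Use the first bound for $m\ge1/2$ and the second for $m\le1/2$. Together with the points $e_1$ and $(e_1+e_2)/2$, formula (2.2) gives

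$$
\tau=\max\Big\{a,\ \frac{a+\sqrt{\ell^2-a^2}}{2}\Big\}.
$$

This value does not depend on $n$. It equals the value $a$ of the convex case exactly when $\ell\le\sqrt2\,a$.

## 4. Concluding remarks

For an interior perturbation vector and a given Aubin constant, the optimal tolerance depends on the ordering cone only through $d(u,Y\setminus Q)$, and on the directions through the path problem of Definition 2.3. Without the Aubin property, Theorem 3.5 gives an alternative: either the sharp estimate (3.4) holds for all closed-graph maps, or no uniform estimate holds, even at exact minima.

Two questions are not settled here. For a fixed radius $R$ with $\tau_R>\tau$, we have shown that tolerances above $\tau_R$ suffice, but not that $\tau_R$ is the best value for that radius. Also, the infinite dimensional counterexamples in Theorem 3.5 concern the Fréchet coderivative, and the corresponding list for the normal coderivative may be longer.
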